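\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\vect{x}}
\newcommand{\bX}{\vect{X}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The Minimax Risk of Heavy-Tailed\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) remains meaningful for data without a variance if the squared residual is replaced by a logarithmic loss. The population minimizer of this loss was recently identified for Gaussian scale mixtures. We determine how well the best $m$-dimensional subspace can be learned from $n$ samples when no model is assumed. For every concave loss of the squared residual, every bound on the tail of the data norm and every bound on the optimal risk, we give a formula for the minimax excess risk that is exact up to absolute constants. The upper bound holds in every dimension and is attained by empirical risk minimization. The lower bound holds once the dimension is at least $2m$. The formula involves neither the dimension nor a Lipschitz constant, and it hides no logarithms. Under the logarithmic loss and a power-law tail of any index, the rate is $\sqrt{m/n}$, and it improves to $(m/n)\ln(n/m)$ as the optimal risk vanishes. For bounded losses we prove a relative deviation inequality that holds for all subspaces and all such losses at once, with no assumption on the data. It yields dimension-free guarantees for S-estimators of principal subspaces.
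\end{abstract}

\section{Introduction}
PCA~\cite{pearson,hotelling} fits a subspace by minimizing the mean squared distance from the data to it. A few large observations can dominate this criterion, so many robust variants apply a concave function to the squared distance before averaging. Examples are R1-PCA~\cite{ding}, correntropy-based PCA~\cite{he} and the S-estimators of~\cite{maronna,boente}.

Sayde, Khater, Fahs and Abou-Faycal~\cite{sayde} proposed the logarithmic loss for data whose variance, or even mean, is infinite. They showed that for a superstatistical vector $\bX=A^{1/2}\vect G$, the expected loss is minimized by the leading eigenspace of the covariance matrix of the Gaussian vector $\vect G$. Their result concerns the population, and it relies on elliptical symmetry. That symmetry also underlies the finite-sample theory of Kendall-type PCA~\cite{hanliu} and of Tyler's estimator~\cite{lau}. It is lost in general when heavy-tailed noise is added to a structured signal, as in the denoising experiments of~\cite{sayde}. The loss itself needs only a logarithmic moment. One would therefore like to know whether it can be minimized from samples under that condition alone, and how many samples this takes in high dimension.

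The existing model-free theory does not answer this. For the squared loss and bounded data, the excess risk is of order $\sqrt{m/n}$ in any dimension~\cite{shawe,bbz}, with refinements under light-tail assumptions~\cite{reiss}. Transferring this to the logarithmic loss through its Lipschitz constant gives $\sqrt{m\,\E\|\bX\|^4/n}$, which is infinite for the laws of interest. Counting parameters gives $\sqrt{md/n}$ in dimension $d$, which is useless when $d>n$. The closest result we know is due to Bucarelli, Larsen, Schwiegelshohn and Toftrup~\cite{bucarelli}. For integer powers of the distance and data in the unit ball, they prove the rate $\sqrt{m^2/n}$ up to logarithms, and they give a lower bound of order $\sqrt{m/n}$ for the squared loss. Dimension-free estimates for power losses also appear in work on coresets~\cite{wy,lmw}, where the whole data set is available and the sampling probabilities are chosen after inspecting it.

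\subsubsection*{Our contributions}
We settle the statistical question for the logarithmic loss and for every other concave loss. There are three results.
\begin{itemize}
\item The Rademacher complexity of any concave PCA loss is at most $C\sqrt m$ times the Euclidean norm of its envelope (Theorem~\ref{th:global}). The scale of the data and the steepness of the loss play no other role.
\item Bounded concave losses satisfy a uniform relative deviation inequality with complexity term $m/n$ (Theorem~\ref{th:local}). It holds for every distribution. It also avoids the logarithmic factor that such inequalities carry for general Vapnik--Chervonenkis (VC) classes.
\item We find the minimax excess risk for every loss, every tail and every level of the optimal risk (Theorem~\ref{th:minimax}). Minimizing the empirical loss attains it, without knowledge of the tail or of the optimal risk.
\end{itemize}

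The proofs probe a subspace with a Gaussian vector orthogonal to it. This turns the tube around the subspace into a random slab. Slabs in $\R^d$ have VC dimension of order $d$. We show, however, that this random slab can be described to accuracy $\eta$ with only $O(m\ln(1/\eta))$ nats, however widely the norms of the data vary.

Several ingredients are borrowed. Lemma~\ref{le:ell} combines volumetric spanners~\cite{hazan}, the ridge parameter of~\cite{cmm} and an inequality for symmetric polynomials from~\cite{gs}. We also use sample compression~\cite{lw}, Gaussian smoothing~\cite{langford}, chaining of mutual information~\cite{asadi} and offset Rademacher processes~\cite{liang}. Removing spanners layer by layer is an idea from graph sparsification~\cite{koutis}. Reductions spanned by a few data points appear in~\cite{bucarelli}, and linearization of distances by random embeddings appears in~\cite{wy}.

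Section~\ref{sec:pre} collects the tools and Section~\ref{sec:pf} poses the problem. The three theorems are proved in Section~\ref{sec:mr}. Section~\ref{sec:meth} applies them to scale-equivariant methods, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

\paragraph*{Notations}
Vectors are bold and matrices are sans serif. We write $[n]=\{1,\dots,n\}$. The letter $L$ denotes an $m$-dimensional subspace of $\R^d$, where $1\le m<d$. Its orthogonal projector is $\mat P_L$, and we set $\mat Q_L=\mat I-\mat P_L$ and $r_L(\bx)=\|\mat Q_L\bx\|^2$. The vector $\be$ is uniform on $\{\pm1\}^n$. Entropy $H$ and mutual information $I$ are in nats. The letter $C$ stands for absolute constants that may change from line to line.

\section{Preliminaries}
\label{sec:pre}
A loss $\psi:[0,\infty)\to[0,\infty)$ is \emph{admissible} if it is continuous, nondecreasing and concave, with $\psi(0)=0$. It is applied to the squared residual $t=r_L(\bx)$. This covers $\ln(1+t)$, the powers $t^{p/2}$ for $0<p\le2$, the correntropy loss $1-e^{-t}$, Huber's loss and Tukey's biweight.

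\begin{lemma}
\label{le:mix}
A bounded admissible loss can be written as $\psi(t)=\int\min(t/s,1)\,\nu(ds)$, where $\nu$ is a measure on $(0,\infty)$ of total mass $\sup\psi$.
\end{lemma}
\begin{proof}
The right derivative of $\psi$ is nonincreasing and right-continuous, and it tends to $0$. Hence its value at $t$ is $\nu_0((t,\infty))$ for some measure $\nu_0$. Integrating gives $\psi(t)=\int\min(t,s)\,\nu_0(ds)$. Put $\nu(ds)=s\,\nu_0(ds)$, and let $t\to\infty$ to find the mass.
\end{proof}

We use four standard facts.
\begin{itemize}
\item[(F1)] \emph{Contraction}~\cite[Lemma 26.9]{ssbd}. If $\mathcal T\subset\R^n$ and each $\chi_i$ is $a$-Lipschitz, then $\E\sup_{\mathcal T}\sum_i\varepsilon_i\chi_i(t_i)\le a\,\E\sup_{\mathcal T}\sum_i\varepsilon_it_i$.
\item[(F2)] \emph{Concentration}~\cite[Theorem 6.7]{blm}. If $\|\vect t\|^2\le K$ on $\mathcal T$ and $Y=\sup_{\mathcal T}\ip{\be}{\vect t}$, then $\Pr(Y>\E Y+y)\le e^{-y^2/(8K)}$ for $y>0$.
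\item[(F3)] \emph{Nets}~\cite{haussler}. Let $\mu$ be a measure on $[n]$ of mass at most $1$, and let $0<\eta\le1/2$. A family of subsets of VC dimension at most $k\ge1$ has an $\eta$-net of size at most $\eta^{-Ck}$ for the distance $\mu(U\triangle U')$. Moreover, fix $D\subset[n]$, $\vect a_i\in\R^k$ and $\beta_i\in\R$. The slabs $\{i\in D:|\ip{\vect z}{\vect a_i}+\beta_i|\le1\}$, $\vect z\in\R^k$, are intersections of two half-spaces. So they, and their complements in $D$, form families of VC dimension at most $Ck$.
\item[(F4)] \emph{Information.} For any fixed law $\pi$, $I(\be;T)$ is at most the expected Kullback--Leibler divergence from $\pi$ of the law of $T$ given $\be$. Also, a random vector $\vect D$ with finitely many values satisfies
\begin{equation}
\label{eq:dv}
\E\ip{\be}{\vect D}\le\big(2\,I(\be;\vect D)\,\E\|\vect D\|^2\big)^{1/2}.
\end{equation}
To see this, apply the Donsker--Varadhan inequality to $a\ip{\be}{\vect D}-a^2\|\vect D\|^2/2$, whose exponential has mean at most $1$ under the product law. Then optimize over $a>0$.
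\end{itemize}

\section{Problem Formulation}
\label{sec:pf}
Let $\bX_1,\dots,\bX_n$ be independent copies of $\bX\in\R^d$, and let $\psi$ be admissible. Define
\[
\cR(L)=\E\,\psi(r_L(\bX)),\qquad \cR_n(L)=\frac1n\sum_{i=1}^n\psi(r_L(\bX_i)),\qquad \cR^*=\inf_L\cR(L).
\]
Let $\widehat L$ be any measurable minimizer of $\cR_n$. For $\psi(t)=\ln(1+t)$, $\cR$ is the criterion of~\cite{sayde}. For $\psi(t)=t$, $\widehat L$ is classical PCA.

We describe a tail by a nonincreasing function $\gamma:(0,1)\to[0,\infty)$. For $\rho\in[0,\infty]$, let $\mathcal P(\gamma,\rho)$ be the set of all laws on $\R^d$ such that
\[
\Pr(\|\bX\|>x)\le\Pr(\gamma(V)>x)\quad\text{for all }x,\qquad\text{and}\qquad \cR^*\le\rho,
\]
where $V$ is uniform on $(0,1)$. Nothing is assumed about the direction of $\bX$ or about its dependence on $\|\bX\|$. The choice $\rho=\infty$ removes the second constraint. Put
\[
f(v)=\psi(\gamma(v)^2),\qquad \delta=m/n.
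\]
We assume that $f$ is integrable, so that all risks are finite. Let $u$ be the largest number in $[\delta,1]$ with $\int_\delta^uf\le\rho$, and define
\begin{equation}
\label{eq:Delta}
\Delta=\int_0^\delta f(v)\,dv+\left(\delta\int_\delta^uf(v)^2\,dv\right)^{1/2}.
\end{equation}
The first term is the cost of directions too rare to be seen in the sample. The second is the cost of comparing directions that are seen, restricted to the part of the tail that a subspace of risk about $\rho$ can afford to miss.

Our main result is that $\Delta$ is the minimax excess risk over $\mathcal P(\gamma,\rho)$ up to absolute constants, and that $\widehat L$ attains it.

\section{Main Results}
\label{sec:mr}
We begin with a geometric definition and two lemmas.

\begin{definition}[Ellipsoid of a family]
For a finite family $(\bx_i)_{i\in S}$, let $\mat X_S$ be the matrix with these columns. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mat X_S\mat X_S^\top$. Put
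\[
\lambda_S=\frac1m\sum_{l>2m}\sigma_l,\qquad
\cE(S)=\big\{\mat X_S\vect c+\sqrt{\lambda_S}\,\vect y:\ \|\vect c\|^2+\|\vect y\|^2\le1\big\},
\]
with $\cE(\emptyset)=\{\vect 0\}$.
\end{definition}

By the Eckart--Young theorem, every subspace $L'$ of dimension at most $2m$ satisfies
\begin{equation}
\label{eq:ey}
m\lambda_S\le\sum_{i\in S}r_{L'}(\bx_i).
\end{equation}

\begin{lemma}
\label{le:ell}
Every family of $N$ vectors is contained in $\cE(S)$ for some subfamily $S$ of size $\min(N,6m)$.
\end{lemma}
\begin{proof}
Members of $S$ always lie in $\cE(S)$. We may therefore assume that $N>6m$ and that the span of the family has dimension $d'\ge1$. We work inside that span.

Let $k=\min(3m,d')$, and let $e_k(S)$ be the $k$-th elementary symmetric polynomial of the eigenvalues $\sigma=(\sigma_1,\dots,\sigma_{d'})$. By the Cauchy--Binet formula,
\[
e_k(S)=\sum_{T\subset S,\,|T|=k}\det(\mat X_T^\top\mat X_T).
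\]
Choose $S$ of size $6m$ to maximize this quantity. The maximum is positive.

Let $\bx$ be another member of the family, and let $S'$ be $S$ together with $\bx$. Summing over the ways of deleting one member of $S'$ gives $(6m+1-k)\,e_k(S')\le(6m+1)\,e_k(S)$. Thus $e_k(S')\le2e_k(S)$. Write $x_l$ for the coordinates of $\bx$ in an eigenbasis, and $\sigma_{-l}$ for $\sigma$ without its $l$-th entry. The rank-one update of the characteristic polynomial then gives
\begin{equation}
\label{eq:upd}
\sum_lx_l^2\,e_{k-1}(\sigma_{-l})=e_k(S')-e_k(S)\le e_k(\sigma).
\end{equation}

Next, $e_k(\sigma_{-l})\le\lambda_Se_{k-1}(\sigma_{-l})$. Indeed, the left side vanishes if $k=d'$. If $k=3m$, each of its monomials has at least $m$ factors with index above $2m$. Consequently
\[
0<e_k(\sigma)=\sigma_le_{k-1}(\sigma_{-l})+e_k(\sigma_{-l})\le(\sigma_l+\lambda_S)\,e_{k-1}(\sigma_{-l}),
\]
and~\eqref{eq:upd} yields $\sum_lx_l^2/(\sigma_l+\lambda_S)\le1$. Put $\vect w=(\mat X_S\mat X_S^\top+\lambda_S\mat I)^{-1}\bx$, $\vect c=\mat X_S^\top\vect w$ and $\vect y=\sqrt{\lambda_S}\,\vect w$. Then $\bx=\mat X_S\vect c+\sqrt{\lambda_S}\,\vect y$ and $\|\vect c\|^2+\|\vect y\|^2=\ip{\bx}{\vect w}\le1$.
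\end{proof}

The next lemma says that a random set behaves like a member of a VC class if cheap side information places it near such a class.

\begin{lemma}
\label{le:chain}
Let $\mu$ be a measure on $[n]$ of mass at most $1$, let $k\ge1$, and let $j_0\ge1$ be an integer. Let $U\subset[n]$ be a random set, possibly dependent on $\be$, with $\E\mu(U)\le C2^{-j_0}$. Suppose that for each $j\ge j_0$ there are a random element $T_j$ and a random set $U_j'$ such that
\begin{itemize}
\item[(i)] $I(\be;T_j,T_{j+1})\le Ckj$;
\item[(ii)] $U_j'$ belongs to a family of VC dimension at most $Ck$ that is determined by $T_j$;
\item[(iii)] $\E\mu(U\triangle U_j')\le C2^{-j}$.
\end{itemize}
Then $\E\sum_{i\in U}\varepsilon_i\sqrt{\mu_i}\le C\sqrt{kj_02^{-j_0}}$.
\end{lemma}
\begin{proof}
Let $U_j$ be the point nearest to $U_j'$ in a $2^{-j}$-net of the family in (ii), the net being determined by $T_j$. By (F3), $H(U_j\mid T_j)\le Ckj$. Also $\E\mu(U\triangle U_j)\le C2^{-j}$.

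Set $U_{j_0-1}=\emptyset$, and let $\vect D_j$ have entries $\sqrt{\mu_i}\,(1_{i\in U_j}-1_{i\in U_{j-1}})$. Then $\E\|\vect D_j\|^2\le C2^{-j}$, and
\[
I(\be;\vect D_j)\le I(\be;T_{j-1},T_j)+H(U_{j-1}\mid T_{j-1})+H(U_j\mid T_j)\le Ckj,
\]
where the items with index $j_0-1$ are omitted. By~\eqref{eq:dv}, $\E\ip{\be}{\vect D_j}\le C\sqrt{kj2^{-j}}$. Summing over $j\ge j_0$ proves the claim, because the remainder after $j$ terms is at most $(n\,\E\mu(U\triangle U_j))^{1/2}$, which tends to $0$.
\end{proof}

We now state the first theorem. For fixed points $\bx_i$, a subspace $L$ and a scale $s>0$, we abbreviate $t_i=r_L(\bx_i)/s$.

\begin{theorem}
\label{th:global}
For all $\bx_1,\dots,\bx_n\in\R^d$ and $a_1,\dots,a_n\ge0$,
\begin{equation}
\label{eq:g1}
\E\sup_{L,s}\sum_i\varepsilon_ia_i\min(t_i,1)\le C\Big(m\sum_ia_i^2\Big)^{1/2}.
\end{equation}
Consequently, for every admissible loss $\psi$,
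\begin{equation}
\label{eq:g2}
\E\sup_L\sum_i\varepsilon_i\psi(r_L(\bx_i))\le C\Big(m\sum_i\psi(\|\bx_i\|^2)^2\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
Normalize $\sum_ia_i^2=1$ and put $\mu_i=a_i^2$. The proof has five steps.
\begin{itemize}
\item \textbf{From tubes to slabs.}
Let $p(t)=\Pr(|\mathcal N(0,t)|\le1)$. If $\xi$ is a standard exponential variable, then $(1+t)^{-1/2}=\E\,p(t/(2\xi))$. Also, $\min(t,1)$ is a $6$-Lipschitz function of $(1+t)^{-1/2}$. Apply (F1) and Jensen's inequality, and absorb $2\xi$ into $s$. It then suffices to bound $\E\sup_{L,s}\sum_i\varepsilon_ia_ip(t_i)$.

Let $(L,s)$ be an arbitrary function of $\be$. Let $\vect g$ be an independent standard Gaussian vector in $\R^d$, and define
\[
U=\{i:|\ip{\mat Q_L\vect g}{\bx_i}|\le\sqrt s\}.
\]
Since $\Pr(i\in U\mid\be)=p(t_i)$, we must show that $\E\sum_{i\in U}\varepsilon_ia_i\le C\sqrt m$. We check the hypotheses of Lemma~\ref{le:chain} with $k=m$ and $j_0=1$.

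\item \textbf{Locating the points near $L$.}
Let $\Omega=(\Omega_1,\Omega_2,\dots)$ be independent draws from $\mu$, independent of everything else. Put $n_j=6m4^j$ and $N_j=\{i:t_i\le4^j\}$. Apply Lemma~\ref{le:ell} to the vectors $\bx_{\Omega_l}$ with $l\le n_j$ and $\Omega_l\in N_j$. This selects a set $S_j\subset[n_j]$ of at most $6m$ positions, out of $M_j\le(e4^j)^{6m}$ possible sets. Let $D_j=\{i:\bx_i\in\cE(S_j)\}$. By~\eqref{eq:ey}, $\lambda_{S_j}\le6\cdot4^js$.

Condition on $\be$ and fix a set $S$ of positions. The draws at the other positions are independent of $\cE(S)$. If $S_j=S$, none of the draws at the other positions in $[n_j]$ falls in $\{i\in N_j:\bx_i\notin\cE(S)\}$. A union bound over $S$ gives
\[
\Pr(\mu(N_j\setminus D_j)>y)\le M_je^{-y(n_j-6m)}.
\]
Therefore
\begin{equation}
\label{eq:comp}
\E\mu(N_j\setminus D_j)\le\frac{1+\ln M_j}{n_j-6m}\le C2^{-j}.
\end{equation}

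\item \textbf{Approximating the slab.}
Let $\vect B$ be an independent standard Brownian motion in $\R^d$. Put
\[
\vect Z_j=\mat Q_L\vect g+\vect B(16^{-j}),\qquad T_j=(\Omega,S_j,\vect Z_j).
\]
For $i\in D_j$, write $\bx_i=\mat X_{S_j}\vect c_i+\vect y_i$ with $\|\vect y_i\|^2\le\lambda_{S_j}$, using a rule that depends only on $(\Omega,S_j)$. Define
\[
U_j'=\big\{i\in D_j:\ |\ip{\mat X_{S_j}^\top\mat Q_L\vect g}{\vect c_i}+\ip{\vect Z_j}{\vect y_i}|\le\sqrt s\big\}.
\]
Given $T_j$, this is a slab with features $(\vect c_i,\ip{\vect Z_j}{\vect y_i})$ and parameter $s^{-1/2}(\mat X_{S_j}^\top\mat Q_L\vect g,1)$. The parameter has dimension at most $6m+1$, so (ii) follows from (F3).

After division by $\sqrt s$, the expression in the absolute value equals $W_i+W_i'$, where
\[
W_i=\ip{\mat Q_L\vect g}{\bx_i}/\sqrt s,\qquad W_i'=\ip{\vect B(16^{-j})}{\vect y_i}/\sqrt s.
\]
Given $(\be,\Omega)$, these are independent centered Gaussians, and $W_i'$ has variance at most $6\cdot4^{-j}$. Whatever its variance, $|W_i|$ has density below $1$ on $[1/2,\infty)$. Hence $\Pr(\,||W_i|-1|\le w)\le2w$ for all $w\ge0$. So an index in $D_j$ lies in $U\triangle U_j'$ with conditional probability at most $C2^{-j}$. An index outside $N_j$ lies in $U$ with conditional probability at most $t_i^{-1/2}\le2^{-j}$. Together with~\eqref{eq:comp}, this proves (iii).

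\item \textbf{The information cost.}
The sequence $\Omega$ and the increment $\vect Z_j-\vect Z_{j+1}$ are jointly independent of $(\be,\vect Z_{j+1})$. Thus
\[
I(\be;T_j,T_{j+1})\le\ln M_j+\ln M_{j+1}+I(\be;\vect Z_{j+1}).
\]
Given $\be$, the law of $\vect Z_{j+1}$ is $\mathcal N(0,\mat Q_L+\omega\mat I)$ with $\omega=16^{-j-1}$. Its covariance differs from $(1+\omega)\mat I$ only on $L$. By (F4),
\[
I(\be;\vect Z_{j+1})\le\frac m2\ln(1+1/\omega)\le Cmj.
\]
This proves (i), and Lemma~\ref{le:chain} gives~\eqref{eq:g1}.

\item \textbf{General losses.}
Put $F_i=\psi(\|\bx_i\|^2)$ and discard the indices with $F_i=0$. Since $r_L(\bx_i)\le\|\bx_i\|^2$, we may replace $\psi$ by $\min(\psi,F_i)$ in the $i$-th term. Lemma~\ref{le:mix} provides random scales $s_i$, independent of $\be$, such that for every $L$,
\[
\psi(r_L(\bx_i))=F_i\,\E\min\big(r_L(\bx_i/\sqrt{s_i}),1\big).
\]
Move this expectation outside the supremum. Then apply~\eqref{eq:g1} to the points $\bx_i/\sqrt{s_i}$ with weights $F_i$.\qedhere
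\end{itemize}
\end{proof}

Theorem~\ref{th:global} does not improve when a subspace fits the data well. The next theorem does.

\begin{theorem}
\label{th:local}
Let $\bX$ have any law on $\R^d$, and let $0<c\le1$. Define
\[
\Gamma_c=\sup_{L,\psi}\Big\{|\cR_n(L)-\cR(L)|-c\big(\cR_n(L)+\cR(L)\big)\Big\},
\]
where $\psi$ ranges over all admissible losses bounded by $1$. Then, for all $x>0$,
\[
\E\,\Gamma_c\le\frac{Cm}{cn},\qquad \Pr\left(\Gamma_c>\frac{C(m+x)}{cn}\right)\le e^{-x}.
\]
\end{theorem}
\begin{proof}
Fix points $\bx_1,\dots,\bx_n$. For $K\ge m$, let $\Theta_K$ be the set of pairs $(L,s)$ with $\sum_i\min(t_i,1)\le K$. Define the ramp $\varphi(t)=\min(t,1)-\min(t,1/2)$. The first three steps prove
\begin{equation}
\label{eq:ramp}
\E\sup_{\Theta_K}\sum_i\varepsilon_i\varphi(t_i)\le C\sqrt{mK},
\end{equation}
and the last two deduce the theorem.
\begin{itemize}
\item \textbf{Layers and blocks.}
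Apply Lemma~\ref{le:ell} to all the points, and remove the resulting set $S_1\subset[n]$. Repeat on the remaining points to obtain $S_2,S_3,\dots$. With $q=\lceil K/m\rceil$, put
\[
B_0=\bigcup_{b\le2q}S_b,\qquad B_j=\bigcup_{2^jq<b\le2^{j+1}q}S_b\quad(j\ge1).
\]
We bound the contribution of each block to~\eqref{eq:ramp} separately. We have $|B_0|\le24K$ and $\varphi(t)=\min(t,1)-\frac12\min(2t,1)$. So $B_0$ contributes at most $C\sqrt{mK}$, by~\eqref{eq:g1} and the symmetry of $\be$.

Now fix $j\ge1$. Then $|B_j|\le N:=12\cdot2^jK$, and every point of $B_j$ lies in $\cE(S_b)$ for every $b\le2^jq$. Put $\kappa=2^{1-j}m\le m$. Given $(L,s)\in\Theta_K$, call an index $b\le2^jq$ \emph{good} if $\sum_{i\in S_b}\min(t_i,1)\le\kappa$. At least half of these indices are good.

For a good $b$, write $S=S_b$ and $J=\{i\in S:t_i>1\}$. Applying~\eqref{eq:ey} to $L+\operatorname{span}(\bx_i:i\in J)$ gives the last of the three bounds
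\begin{equation}
\label{eq:good}
|J|\le\kappa,\qquad\sum_{i\in S\setminus J}t_i\le\kappa,\qquad m\lambda_S\le\kappa s.
\end{equation}
For $i\in B_j$, write $\bx_i=\mat X_S\vect c_i+\sqrt{\lambda_S}\,\vect y_i$ with $\|\vect c_i\|^2+\|\vect y_i\|^2\le1$, using a rule that depends only on $b$.

If $\kappa\le1/4$, then $J$ is empty and $\sqrt{t_i}\le\sqrt\kappa\,(\|\vect c_i\|+\|\vect y_i\|)\le1/\sqrt2$. In that case $\varphi(t_i)=0$ throughout $B_j$. We may therefore assume $\kappa>1/4$.

\item \textbf{Smoothing the ramp.}
Put $\omega=1/(4j)$ and $\bar p(t)=\Pr(|\mathcal N(0,t+\omega)|>1)$. This function is increasing. Its derivative on $[1/2,1]$ is bounded below by an absolute constant, and $\varphi$ is constant on each side of that interval. So $\varphi$ is a $C$-Lipschitz function of $\bar p$. By (F1), it suffices to bound $\E\sum_{i\in B_j}\varepsilon_i\bar p(t_i)$ when $(L,s)\in\Theta_K$ is an arbitrary function of $\be$.

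Chebyshev's inequality for $t\ge\omega$ and the Gaussian tail bound for $t<\omega$ give $\bar p(t)\le2\min(t,1)+2e^{-j}$. Hence
\begin{equation}
\label{eq:mass}
\sum_{i\in B_j}\bar p(t_i)\le2K+2e^{-j}N\le3\cdot2^{-j}N.
\end{equation}

\item \textbf{Block $j$ has complexity of order $\kappa$.}
Given $\be$, choose $b$ uniformly among the good indices. Let $\vect e_i$ be the standard basis of $\R^n$, and define the unit vectors
\[
\vect h_i=\big(\vect c_i,\ \vect y_i,\ (1-\|\vect c_i\|^2-\|\vect y_i\|^2)^{1/2}\vect e_i\big)\in\R^S\times\R^d\times\R^n.
\]
Let $\vect g$ and $\vect g'$ be independent standard Gaussian vectors in $\R^d$ and in this product space. Put $\vect z=\mat Q_L\vect g/\sqrt s$ and
\[
\vect v=\Big(\big(\ip{\vect z}{\bx_l}1_{l\notin J}\big)_{l\in S},\ -\sqrt{\lambda_S/s}\;\mat P_L\vect g,\ \vect 0\Big),\qquad \vect v'=\vect v+\sqrt\omega\,\vect g'.
\]
By~\eqref{eq:good}, $\E[\|\vect v\|^2\mid\be,b]\le2\kappa$. For $i\in B_j$, define
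\begin{equation}
\label{eq:W}
W_i=\ip{\vect z}{\bx_i}+\sqrt\omega\,\ip{\vect g'}{\vect h_i}
=\sum_{l\in J}\ip{\vect z}{\bx_l}\,c_{il}+\sqrt{\lambda_S/s}\,\ip{\vect g}{\vect y_i}+\ip{\vect v'}{\vect h_i},
\end{equation}
and let $U=\{i\in B_j:|W_i|>1\}$. The first expression for $W_i$ shows that $\Pr(i\in U\mid\be)=\bar p(t_i)$. The second shows that, given $T=(b,J,\vect g,\vect v')$, the set $U$ is the complement of a slab with $|J|+1$ free parameters. It thus belongs to a family of VC dimension at most $C\kappa$.

Apply (F4) with the following reference law. The index $b$ is uniform on $[2^jq]$. The set $J$ is uniform among the subsets of $S_b$ of size at most $\kappa$. The vectors $\vect g\sim\mathcal N(0,\mat I)$ and $\vect v'\sim\mathcal N(0,\omega\mat I)$ are independent. The chain rule gives
\[
I(\be;T)\le\ln2+\kappa\ln\frac{6em}{\kappa}+\frac{\E\|\vect v\|^2}{2\omega}\le C\kappa j.
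\]
Now use Lemma~\ref{le:chain} with $\mu_i=1/N$ on $B_j$, $k=4\kappa$ and $j_0=j$. At every level, take $T$ as the side information and $U$ as its own approximation. The hypothesis on $\E\mu(U)$ is~\eqref{eq:mass}. We obtain
\[
\E\sum_{i\in B_j}\varepsilon_i\bar p(t_i)\le C\sqrt{N\kappa j2^{-j}}\le C\sqrt{mK}\,\sqrt{j2^{-j}}.
\]
This is summable in $j$, which proves~\eqref{eq:ramp}.

\item \textbf{The offset process.}
We have $\min(t,1)=\sum_{k\ge0}2^{-k}\varphi(2^kt)$. Also, $(L,s)\in\Theta_K$ implies $(L,2^{-k}s)\in\Theta_{2^kK}$. Hence~\eqref{eq:ramp} gives
\begin{equation}
\label{eq:loc}
\E\sup_{\Theta_K}\sum_i\varepsilon_i\min(t_i,1)\le C\sum_{k\ge0}2^{-k}\sqrt{m2^kK}\le C\sqrt{mK}.
\end{equation}
Let $Y=\sup_{L,s}\sum_i(\varepsilon_i-c)\min(t_i,1)$. Take $y\ge C_1m/c$, where $C_1$ is a large absolute constant. Let $Y_k$ be the supremum in~\eqref{eq:loc} for $K=2^ky/c$, so that $\E Y_k\le2^{k-2}y$.

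If some pair $(L,s)$ witnesses $Y>y$, then $Y_k>2^{k-1}y$ for the first $k\ge0$ such that this pair lies in $\Theta_{2^ky/c}$. By (F2),
\[
\Pr(Y>y)\le\sum_{k\ge0}e^{-2^kcy/128}\le2e^{-cy/128}.
\]
Integration gives $\E e^{cY/256}\le e^{Cm}$ for every choice of the points.

\item \textbf{Symmetrization.}
The expression defining $\Gamma_c$ is convex and positively homogeneous in $\psi$. By Lemma~\ref{le:mix}, it suffices to take $\psi(t)=\min(t/s,1)$ with $s>0$; the zero loss is the limit $s\to\infty$. Write $\Gamma_c=\max(\Gamma^+,\Gamma^-)$ according to the sign chosen in the absolute value.

Replace $\cR$ by the empirical risk of an independent sample, using Jensen's inequality. Then swap corresponding points of the two samples according to $\be$. This gives
\[
\E e^{cn\Gamma^\pm/512}\le\E e^{c(Y+Y')/512}\le e^{Cm},
\]
where $Y$ and $Y'$ are the offset processes of the two samples, with opposite signs. The last step is the Cauchy--Schwarz inequality. Both claims now follow, by Jensen's and Markov's inequalities respectively.\qedhere
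\end{itemize}
\end{proof}

We can now determine the minimax risk.

\begin{theorem}
\label{th:minimax}
Let $\psi$ be admissible, let $n\ge4m$, and let $\gamma$, $\rho$ and $\Delta$ be as in Section~\ref{sec:pf}. In every dimension,
\begin{equation}
\label{eq:up}
\sup_{\mathcal P(\gamma,\rho)}\big(\E\,\cR(\widehat L)-\cR^*\big)\le C\Delta.
\end{equation}
If $d\ge2m$, then every estimator $\widetilde L$, randomized or not, satisfies
\begin{equation}
\label{eq:low}
\sup_{\mathcal P(\gamma,\rho)}\big(\E\,\cR(\widetilde L)-\cR^*\big)\ge\frac{\Delta}{2048}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound takes one step and the lower bound takes two.
\begin{itemize}
\item \textbf{Splitting the tail.}
Couple $\bX$ with a uniform variable $V$ so that $\|\bX\|\le\gamma(V)$, and do the same for each sample. Split $\bX$ into
\[
\bX1_{V\le\delta},\qquad\bX1_{\delta<V\le u},\qquad\bX1_{V>u}.
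\]
Since $\psi(0)=0$, both $\cR$ and $\cR_n$ split into three corresponding nonnegative parts, which we mark by superscripts.

The first part satisfies $\cR^{(1)}-\cR^{(1)}_n\le\int_0^\delta f$. For the second, symmetrization and~\eqref{eq:g2} give
\[
\E\sup_L\big(\cR^{(2)}-\cR^{(2)}_n\big)\le C\Big(\delta\int_\delta^uf^2\Big)^{1/2}.
\]
Also $\E\,\cR_n(\widehat L)\le\cR^*$. This proves~\eqref{eq:up} if the third part vanishes.

Otherwise $u<1$, $\rho=\int_\delta^uf$ and $\tau:=f(u)>0$. On the third part we may replace $\psi$ by $\min(\psi,\tau)$. Theorem~\ref{th:local} then gives, for every $L$,
\[
\cR^{(3)}-\cR_n^{(3)}\le c(\cR+\cR_n)+\tau\Gamma_c,\qquad \E\,\Gamma_c\le C\delta/c.
\]
So the expected excess risk $\Xi=\E\,\cR(\widehat L)-\cR^*$ satisfies
\[
\Xi\le C\Delta+c(\Xi+2\rho)+C\tau\delta/c.
\]
Taking $c=\min(1/2,\sqrt{\tau\delta/\rho})$ yields $\Xi\le C(\Delta+\sqrt{\tau\delta\rho}+\tau\delta)$. Since $f$ is nonincreasing, $\tau\rho\le\int_\delta^uf^2$ and $\tau\delta\le\int_0^\delta f$. This proves~\eqref{eq:up}.

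\item \textbf{A family of hard laws.}
Let $F=(\int_\delta^uf^2)^{1/2}$. Define $\eta=1$ on $(0,\delta]$ and $\eta=0$ on $(u,1)$. On $(\delta,u]$, put $\eta=\sqrt\delta f/F$ if $F>\sqrt\delta f(\delta)$, and $\eta=0$ otherwise. Then
\[
0\le\eta\le1,\qquad\int\eta^2\le2\delta,\qquad\beta:=\int f\eta\ge\Delta/2.
\]
For the last inequality in the second case, note that $\sqrt\delta F\le\delta f(\delta)\le\int_0^\delta f$.

Fix orthonormal vectors $\vect e_{l,\zeta}$ for $l\in[m]$ and $\zeta=\pm1$. Given $\theta\in\{\pm1\}^m$, draw $V$ and $l$ uniformly and independently. Then draw a sign $\zeta$ that equals $\theta_l$ with probability $(1+\eta(V))/2$. Put
\[
\bX=\gamma(V)\,1_{V\le u}\,\vect e_{l,\zeta}.
\]
Let $a=\int_0^uf$. The span of the vectors $\vect e_{l,\theta_l}$ has risk $(a-\beta)/2\le\rho$, so this law belongs to $\mathcal P(\gamma,\rho)$.

For any $L$, the numbers $w_{l,\zeta}=r_L(\vect e_{l,\zeta})$ lie in $[0,1]$, and their sum is at least $m$. Concavity gives $\psi(wt)\ge w\psi(t)$ for $w\in[0,1]$. Hence
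\[
\cR(L)\ge\frac1{2m}\sum_{l,\zeta}w_{l,\zeta}(a+\zeta\theta_l\beta),
\]
and therefore
\begin{equation}
\label{eq:ass}
\cR(L)-\cR^*\ge\frac\beta{2m}\sum_{l=1}^m\big[1+\theta_l(w_{l,1}-w_{l,-1})\big].
\end{equation}

\item \textbf{Testing one sign.}
We finish with Assouad's argument~\cite{tsy}. Reveal the triple $(V,l,\zeta)$ of each sample to the estimator, which can only help it. For two values of $\theta$ that differ in one coordinate, the Hellinger affinity of one triple is
\[
1-\frac1m\int\big(1-\sqrt{1-\eta^2}\big)\ge1-\frac2n.
\]
The affinity of $n$ triples is thus at least $1/16$. By Le Cam's inequality, their total variation distance is at most $1-1/512$. Since $|w_{l,1}-w_{l,-1}|\le1$, each bracket in~\eqref{eq:ass} has expectation at least $1/512$ when $L=\widetilde L$ and $\theta$ is uniform. This proves~\eqref{eq:low}.\qedhere
\end{itemize}
\end{proof}

\section{Methods}
\label{sec:meth}
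\subsection{Estimating the Scale of the Loss}
A fixed loss is tied to a unit of measurement. S-estimators~\cite{maronna,boente} avoid this by minimizing a robust scale of the residuals. Given an admissible $\psi\le1$ and a level $\beta$, put
\[
s_\beta(L)=\inf\{s>0:\E\,\psi(r_L(\bX)/s)\le\beta\},
\]
with $\inf\emptyset=\infty$. Let $\hat s_\beta(L)$ be the empirical version. Because Theorem~\ref{th:local} is uniform in the loss, it covers this data-dependent choice of scale.

\begin{corollary}
Let $\beta\in(0,1)$ and $x>0$. Put $\delta_x=(m+x)/n$ and $\beta'=C(\sqrt{\beta\delta_x}+\delta_x)$. For every law of $\bX$, with probability at least $1-e^{-x}$, every minimizer $\widehat L_\beta$ of $\hat s_\beta$ satisfies
\[
s_{\beta+\beta'}(\widehat L_\beta)\le\inf_Ls_{\beta-\beta'}(L).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:local} with $c=\min(1/2,\sqrt{\delta_x/\beta})$ to the losses $\psi(\cdot/s)$. Whenever one of $\cR(L)$ and $\cR_n(L)$ is at most $\beta$, the two differ by at most $\beta'$. Hence $s_{\beta+\beta'}(L)\le\hat s_\beta(L)\le s_{\beta-\beta'}(L)$ for all $L$.
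\end{proof}

\subsection{Estimating the Location}
The data need not be centered beforehand. Theorem~\ref{th:local} and its corollary remain valid for affine subspaces $\vect a+L$. Indeed, as $M\to\infty$, the distance from $(\bx,M)$ to the span of $L\times\{0\}$ and $(\vect a,M)$ tends to the distance from $\bx$ to $\vect a+L$. By Fatou's lemma, the bound on $\E e^{cY/256}$ for $(m+1)$-dimensional subspaces of $\R^{d+1}$ passes to affine subspaces. The symmetrization step is unchanged.

\section{Examples and Results: Power-Law Data}
\label{sec:ex}
\subsection{Explicit Rates}
Table~\ref{tab} evaluates~\eqref{eq:Delta} for the tail bound $\Pr(\|\bX\|>x)\le x^{-\alpha}$, that is, for $\gamma(v)=v^{-1/\alpha}$. Classical PCA, the case $p=2$, slows down at $\alpha=4$, and its risk can be infinite for $\alpha\le2$. The logarithmic loss has no such thresholds.

\begin{table}[h]
\centering
\caption{Minimax excess risk with $\delta=m/n$, up to factors depending on $\alpha$ and $p$.}
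\label{tab}
\begin{tabular}{llll}
\toprule
Loss $\psi(t)$ & Tail index & $\rho=\infty$ & $\rho=0$\\
\midrule
$\ln(1+t)$ & $\alpha>0$ & $\sqrt\delta$ & $\delta\ln(1/\delta)$\\
$\min(t,1)$ & $\alpha>0$ & $\sqrt\delta$ & $\delta$\\
$t^{p/2}$ & $\alpha>2p$ & $\sqrt\delta$ & $\delta^{1-p/\alpha}$\\
$t^{p/2}$ & $\alpha=2p$ & $\sqrt{\delta\ln(1/\delta)}$ & $\sqrt\delta$\\
$t^{p/2}$ & $p<\alpha<2p$ & $\delta^{1-p/\alpha}$ & $\delta^{1-p/\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

For data in the unit ball and $\psi(t)=\sqrt t$, the rate is exactly $\sqrt{m/n}$. For a single subspace, this removes both a factor $\sqrt m$ and the logarithms from the bound of~\cite{bucarelli}.

For the logarithmic loss and the tail bound $\Pr(\|\bX\|>x)\le(x_0/x)^\alpha$, we have $f(v)\le\ln(1+x_0^2)+(2/\alpha)\ln(1/v)$. Put $\Lambda=\ln(1+x_0^2)+(2/\alpha)\ln(e/\delta)$. Theorem~\ref{th:minimax} gives
\begin{equation}
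\label{eq:log}
\E\,\cR(\widehat L)-\cR^*\le C\min\Big\{\big(\ln(1+x_0^2)+1/\alpha\big)\sqrt\delta,\ \ \sqrt{\cR^*\Lambda\delta}+\Lambda\delta\Big\}.
\end{equation}
The size $x_0$ of the data enters only through its logarithm. Suppose that $\bX$ is a signal lying in an $m$-dimensional subspace plus a noise vector $\vect N$, as in background denoising. Then $\cR^*\le\E\ln(1+\|\vect N\|^2)$, whatever the dependence between signal and noise.

\subsection{Superstatistical Data}
We next obtain a finite-sample form of the main theorem of~\cite{sayde}. Let $\bX=A^{1/2}\vect G$, where $\vect G\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, and $A>0$ is independent of $\vect G$. Assume that $\Pr(A>y)\le(a_0/y)^{\alpha/2}$ for all $y>0$ and some $\alpha\in(0,2]$. Let $L^*$ be a leading $m$-dimensional eigenspace of $\Sigma$.

\begin{corollary}
Let $\vartheta=\E[A\tr\Sigma/(1+3A\tr\Sigma)]$ and $n\ge4m$. Under the logarithmic loss,
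\[
\E\,\frac{\tr(\Sigma\mat P_{L^*})-\tr(\Sigma\mat P_{\widehat L})}{\tr\Sigma}\le\frac C\vartheta\Big(\ln(1+a_0\tr\Sigma)+\frac1\alpha\Big)\sqrt{\frac mn}.
\]
\end{corollary}
\begin{proof}
Since $\E\|\vect G\|^\alpha\le(\tr\Sigma)^{\alpha/2}$, inequality~\eqref{eq:log} applies with $x_0^2=a_0\tr\Sigma$. Let $\sigma_1\ge\dots\ge\sigma_{d-m}$ be the eigenvalues of the compression of $\Sigma$ to $L^\perp$. Then
\[
\cR(L)=\E\ln\Big(1+A\sum_l\sigma_lg_l^2\Big),
\]
with independent standard Gaussians $g_l$. By Cauchy interlacing, each $\sigma_l$ is at least its value at $L^*$.

The derivative of this expression in $\sigma_l$ is $\E[Ag_l^2/(1+A\sum_k\sigma_kg_k^2)]$. Weighting by $g_l^2$ turns $g_l^2$ into a $\chi^2_3$ variable. By Jensen's inequality, the derivative is therefore at least $\vartheta/\tr\Sigma$ whenever $\sum_k\sigma_k\le\tr\Sigma$. Integrating along the segment between the two lists of eigenvalues gives
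\[
\cR(L)-\cR(L^*)\ge\vartheta\,\frac{\tr(\Sigma\mat P_{L^*})-\tr(\Sigma\mat P_L)}{\tr\Sigma}.
\]
Combining this with~\eqref{eq:log} completes the proof.
\end{proof}

Thus the minimizer of the sample logarithmic loss captures nearly the optimal share of the latent Gaussian variance, even when $d\gg n$. We do not claim that this rate is optimal within the superstatistical model, where estimators can exploit the symmetry.

\subsection{Why the Loss Must Act on the Residual}
One might instead maximize the mean of $\ln(1+\|\mat P_L\bX\|^2)$. That criterion admits no dimension-free uniform bound of the above kind. Let $m=1$, and let $\bX$ be $x_0$ times a uniformly chosen standard basis vector. By Jensen's inequality, the population value is at most $\ln(1+x_0^2/d)$ for every $L$. The line through the sum of the distinct sample points has empirical value at least $\ln(1+x_0^2/n)$. With $d=x_0^4\to\infty$ and $n$ fixed, the gap is asymptotic to the whole envelope $\ln(1+x_0^2)$. The residual formulation chosen in~\cite{sayde} is therefore essential to Theorem~\ref{th:global}.

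\section{Conclusions}
\label{sec:con}
The statistical difficulty of PCA under a concave loss is given, up to absolute constants, by the single quantity~\eqref{eq:Delta}. Neither symmetry nor power moments are needed to minimize the logarithmic loss from samples. For a given tail, the required sample size is proportional to the number of retained components and does not depend on the ambient dimension. Bounded losses need no assumption on the data at all.

These results are statistical. Minimizing a robust subspace loss is NP-hard in general~\cite{cw}, and we give no efficient algorithm for computing $\widehat L$. Our lower bound also leaves open the range $m<d<2m$, where a small codimension may allow faster rates.

\end{document}
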